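# Counterexample Complexity of Bounded Resilient Supervisor Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Su synthesize supervisors resilient against covert attackers by a counterexample guided loop whose counterexamples are maximally permissive attackers. For their model, we determine up to factors $2^{O(n)}$ how many counterexamples a fixed instance can require to rule out the supervisors with at most $n$ states. Let the supervisor observe $k\ge2$ events, so that plain enumeration inspects about $n^{(k-1)n}$ supervisors. If at least one of these events is hidden from the attacker (at least two, if it eavesdrops on commands), then some fixed instance needs about that many counterexamples, however they are chosen. The same lower bound holds for QU-Resolution and cutting planes refutations of the QBF encoding of this instance. In all remaining cases, a suitable oracle for shortest attacks needs only $2^{O(n)}$ rounds, and $2^{\Omega(n)}$ can be necessary. Maximally permissive counterexamples can lose this gain: on one instance two attackers defeat every admissible supervisor, yet every run of the original loop needs at least $(n-2)^{(k-1)(n-1)}$ rounds.

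## 1 Introduction

A supervisor of a discrete-event system is resilient if no attacker on its sensors and actuators can cause damage. The literature treats both risky attackers, which accept being detected [5], and covert attackers, which must not be detected before damage occurs [4, 6]. Covertness makes synthesis harder, because a supervisor can also stop an attacker by exposing it.

Lin and Su [1] give a method that places no restriction on what either party observes. They bound the number of supervisor states and offer two ways to solve the bounded problem. One uses a quantified Boolean formula (QBF). The other is counterexample guided inductive synthesis (CEGIS): a SAT solver proposes a supervisor that withstands the attackers collected so far, and an oracle answers with a maximally permissive attacker against it. For risky attackers, a single counterexample suffices [1, Theorem 2]. For covert attackers, [1] gives no bound on the number of rounds.

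We ask how much this method can gain over enumerating the supervisors. Fix an instance with $k\ge2$ observable events. Call the attacker *informed* if it sees every event that the supervisor receives, or if it misses just one such event and eavesdrops on commands. Call it *uninformed* otherwise. We prove the following.

- For uninformed attackers, some fixed instance needs $n^{(k-1)n}2^{-O(n)}$ counterexamples under every oracle (Theorem 1). This matches enumeration. The bound carries over to QU-Resolution and cutting planes refutations of the QBF encoding (Corollary 1), and to solvable instances with $O(\log^2n)$ plant states (Corollary 2).
- For informed attackers, an oracle that returns shortest single-path attacks needs $2^{O(n)}$ rounds on every fixed instance, with both sensor and actuator attacks allowed. Some instance needs $2^{\Omega(n)}$ rounds under every oracle (Theorem 2).
- Maximally permissive counterexamples can force $n^{(k-1)n}2^{-O(n)}$ rounds, even when the attacker is informed and two counterexamples suffice (Theorem 3).

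The worst-case numbers of rounds are therefore as follows, with constants that depend on the instance.

| Attacker | Best possible oracle | Shortest-path oracle | Maximally permissive oracle |
|---|---|---|---|
| informed | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $n^{(k-1)n}2^{\pm O(n)}$ |
| uninformed | $n^{(k-1)n}2^{\pm O(n)}$ | $n^{(k-1)n}2^{\pm O(n)}$ | $n^{(k-1)n}2^{\pm O(n)}$ |

Related work on resilience has established decidability in restricted settings: for sensor attackers that share the supervisor's observations [2], and for control equivalent supervisors under actuator attacks [3]. These procedures do not use CEGIS. On the learning side, Jha and Seshia [7] compare kinds of counterexamples and bound their number from below by the teaching dimension. Hu et al. [9] observe that finitely many examples need not witness unrealizability. Angluin [8] shows that finite automata cannot be identified in polynomial time from equivalence queries alone. Our setting differs in that the specification is fixed and known, and a counterexample is an entire automaton of arbitrary size. We know of no earlier bounds of the above kind for resilient supervisor synthesis.

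Section 2 fixes notation and Section 3 explains the approach. Section 4 describes the model and the quantities to be bounded. Section 5 proves the bounds for the two classes of attackers, Section 6 treats maximal permissiveness, and Section 7 concludes.

## 2 Preliminaries

Automata are finite and deterministic, with partial transition functions, unless stated otherwise. We write $L(G)$ and $L_m(G)$ for the closed and marked behaviors of $G$, and $\|$ for the synchronous product. An automaton is *$n$-bounded* if it has at most $n$ states. It is *nonblocking* if a marked state can be reached from each reachable state. We write $[i,j]$ for $\{i,\dots,j\}$ and $\epsilon$ for the empty string.

Let $\Phi=\exists\mathbf x\,\forall\mathbf y\,\exists\mathbf z\,\psi$ be a false QBF with $\psi$ in conjunctive normal form. A winning universal strategy maps each assignment of $\mathbf x$ to an assignment of $\mathbf y$ that makes $\psi$ unsatisfiable. The *cost* of $\Phi$ is the least size of the range of such a strategy. We use one result of Beyersdorff, Blinkhorn and Hinde.

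**Fact 1** ([10, Corollaries 5.13 and 6.3]). *Every refutation of $\Phi$ in QU-Resolution, or in cutting planes with universal reduction, has size at least the cost of $\Phi$.*

## 3 Main Idea

For a lower bound, we seek many vulnerable supervisors, no two of which are defeated by the same attacker. We achieve this by making a successful attacker spell out the supervisor's transition table. Similarly, the universal player must copy its opponent in the equality formulas of [10].

The attacker predicts how the supervisor would respond to several experiments. The plant secretly performs at most one of them, and a wrong prediction exposes the attacker. A covert attacker must therefore get all predictions right.

The difficulty is that a fixed plant cannot count to $n$, so it cannot check that the whole table has been listed. We let the supervisor supply a ruler, in the spirit of Stockmeyer's yardsticks [12]. Two points need care. First, the ruler must use few states, or the exponent $k-1$ is lost. A ruler of length about $\sqrt n$ will measure intervals of length about $n$ and $n^2$. Second, a supervisor must not become resilient by changing the length of its ruler. We therefore let the attacker win by exhibiting such a change.

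An informed attacker can track the supervisor's state. It then has only $O(n)$ possible state estimates, and a shortest attack repeats none of them. This gives the upper bound.

## 4 System Setup and Problem Formulation

### 4.1 System Setup

We use the model of [1] without changes.

**Plant and supervisor.** The plant $G$ is an automaton over $\Sigma$, with controllable events $\Sigma_c$ and observable events $\Sigma_o$. Put $\Sigma_{uc}=\Sigma-\Sigma_c$. A supervisor $S=(X,\Sigma,\zeta,x_0)$ defines every uncontrollable event at every state, and its unobservable transitions are self-loops. Its command $\Gamma(x)$ at $x$ is the set of events defined there, and $\Gamma$ denotes the set of all possible commands. Given automata $G_1$ and $G_2$, we call $S$ *admissible* if $S\|G$ is nonblocking and
$$L_m(G_1)\subseteq L_m(S\|G)\subseteq L_m(G_2).$$

**Attacked loop.** An attack constraint specifies the events $\Sigma_{o,A}$ seen by the attacker, the attackable actuator events $\Sigma_{a,A}\subseteq\Sigma_c$, and the attackable sensor events $\Sigma_{s,A}\subseteq\Sigma_o$ with a replacement relation.

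The supervisor issues a command initially and after each event that it receives. The plant waits for this command and may then fire events in the command or in $\Sigma_{a,A}$. Unobservable events leave the command in force. An event of $\Sigma_o-\Sigma_{s,A}$ is received as it is. An event of $\Sigma_{s,A}$ is followed by a permitted replacement from a copy $\Sigma^\#_{s,A}$, which is received instead.

A monitor halts the system as soon as the received string is impossible in $S\|G$. *Damage* occurs when the plant's string enters $L_m(H)$, for a given damage automaton $H$. *Exposure* occurs when the monitor halts the system and no damage has occurred.

By [1, Proposition 1, Corollary 1 and Section 5.2], this behavior is generated by an automaton $P_S$ over $\Sigma\cup\Sigma^\#_{s,A}\cup\Gamma$ with state set
$$(X\cup X_{com}\cup\{x_{detect}\})\times U,$$
where $U$ does not depend on $S$. Damage and exposure are properties of its states. The first component is $x_{com}$ when the supervisor is in state $x$ and has yet to issue its command, and $x$ afterwards. It becomes $x_{detect}$ when a disabled event is received.

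**Attacker.** Put $E=\Sigma_{a,A}\cup\Sigma^\#_{s,A}$. Let $\Omega=\Sigma_{o,A}\cup\Sigma^\#_{s,A}$, with $\Gamma$ added if the attacker eavesdrops. An attacker $A$ is an automaton over the alphabet of $P_S$. It defines all events outside $E$ at every state, and its transitions outside $\Omega$ are self-loops. Its state thus depends only on its *view*, the projection of the current string onto $\Omega$.

The attacker is *covert* against $S$ if exposure is unreachable in $P_S\|A$. It *defeats* $S$ if, in addition, damage is reachable. It is *maximally permissive* against $S$ if it defeats $S$ and no covert attacker gives a strictly larger language $L(P_S\|A)$. A supervisor is *vulnerable* if some attacker defeats it, and *resilient* otherwise.

**Types.** The *type* of an instance consists of
$$k=|\Sigma_o|,\qquad h=|\Sigma_o-(\Sigma_{o,A}\cup\Sigma_{s,A})|,$$
and whether the attacker eavesdrops. We assume $k\ge2$ throughout. A type is *informed* if $h=0$, or if $h=1$ and the attacker eavesdrops. All other types are *uninformed*.

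### 4.2 Problem Formulation

The loop of [1, Section 6] starts with a bound $\nu=1$ and a set $\mathcal G=\{A_0\}$, where $A_0$ is any attacker.

1. Choose an admissible $\nu$-bounded supervisor $S$ that no member of $\mathcal G$ defeats. If there is none, increase $\nu$ by one and repeat this step.
2. If $S$ is resilient, return it. Otherwise an oracle adds to $\mathcal G$ an attacker that defeats $S$, and the loop goes back to step 1.

The oracle of [1] returns maximally permissive attackers. We consider other oracles as well. A *round* is an oracle call that adds an attacker. For a run of the loop, $\mathrm{rd}(n)$ is the number of rounds made while $\nu\le n$.

The *counterexample number* $\kappa(n)$ is the least size of a set of attackers such that each vulnerable admissible $n$-bounded supervisor is defeated by one of them. The attackers may have any size. Unless stated otherwise, asymptotic notation refers to $n\to\infty$ on a fixed instance.

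The baseline comes from the standard count of automata (see [11]).

**Proposition 1.** *On every instance and for every run, $\kappa(n)$ and $\mathrm{rd}(n)$ are at most $n^{(k-1)n}2^{O(n)}$. If all admissible $n$-bounded supervisors are vulnerable, then $\mathrm{rd}(n)\ge\kappa(n)-1$.*

*Proof.* Only the reachable part of a supervisor matters, up to isomorphism, and no candidate is proposed twice. On $j$ named states with a fixed initial state there are at most $(j+1)^{kj}2^{|\Sigma|j}$ supervisors. A supervisor with all states reachable has no nontrivial automorphism, so it occurs $(j-1)!$ times in this count. Dividing and summing over $j\le n$ gives the upper bound.

Under the additional hypothesis, the loop cannot return while $\nu\le n$. It passes $\nu=n$ only when $\mathcal G$ defeats all admissible $n$-bounded supervisors. ∎

### 4.3 From Tests to Plants

All our lower bounds share one construction. Fix a type and a set $J$ of outputs, either $\{0,1\}$ or $\{0,1,2\}$. There are no sensor attacks, and the alphabet is as follows.

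| Events | Controllable | Attackable | Seen by supervisor | Seen by attacker |
|---|---|---|---|---|
| letters $a_0,\dots,a_{k-1}$ | no | no | yes | $a_j$ for $j\ge h$ |
| outputs $c_i$, $i\in J$ | yes | no | no | no |
| a finite set $B$ of *moves*, containing $e$ | yes | yes | no | yes |
| $\theta_0,\theta_1,d$ | no | no | no | no |

Let $\alpha=a_0a_0a_1a_1$, and let $L_0\subseteq\Sigma_o^*$ consist of the strings that do not contain $\alpha$ as a factor. Put $\gamma_i=\Sigma_{uc}\cup\{c_i\}$.

**Tests.** A *test* is a finite-state program. Its instructions translate into plant transitions as follows.

- *Wait for a move:* offer some events of $B$ and branch on the one that fires.
- *Emit* a string of letters: fire them in order.
- *Read the output:* offer all $c_i$ and branch on the one that fires.
- *Choose:* branch by means of $\theta_0$ and $\theta_1$.
- *Stop:* offer no event.
- ALARM: emit $\alpha$ and stop.
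- DAMAGE: fire $d$ and stop.

We require that, as long as ALARM has not been reached, the emitted string lies in $L_0$.

**Plant.** From the initial state, the move $e$ enters the test. The plant may instead use $\theta_0,\theta_1$ to choose one of three nominal branches.

1. It generates any string of $L_0$ and then enters an unmarked check state by $\theta_0$. From there, every move leads to a state with no exits. Every $c_i$ leads to a state from which the strings $c_{i'}d$ with $i'\ne i$ can be fired.
2. It fires $c_id$ for some $i\ne0$.
3. It fires $a_0a_1a_0$ and enters an unmarked state. This state has a self-loop $a_0$ and a transition $c_1$ to a state with no exits.

All states except the two named ones are marked. Finally, let
$$L_m(G_1)=\{\epsilon\},\qquad L_m(G_2)=(\Sigma-B-\{d\})^*,\qquad L_m(H)=\Sigma^*d\,\Sigma^*.$$

A *test run* is a string of $P_S$ in which the plant enters the test. An attacker *permits* it if each of its moves is enabled at the view preceding that move.

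**Lemma 1.** *A supervisor $S$ is admissible if and only if there is a map $f_S:L_0\to J$ such that*

1. *the command after each $u\in L_0$ is $\gamma_{f_S(u)}$;*
2. *$f_S(\epsilon)=0$;*
3. *$f_S(a_0a_1a_0^t)=1$ for infinitely many $t$.*

*For admissible $S$, reading the output after emitting $u$ returns $f_S(u)$. An attacker defeats $S$ if and only if it permits a test run reaching DAMAGE and none reaching ALARM.*

*Proof.* At the check state, $G_2$ forbids enabling a move or two different outputs. Nonblockingness then requires one output to be enabled. This gives condition 1. Branch 2 gives condition 2, and nonblockingness in branch 3 is condition 3. Conversely, under these conditions $S\|G$ fires neither a move nor $d$, and both unmarked states can always be left.

Let $S$ be admissible. It disables $e$, so the observations of $S\|G$ are exactly $L_0$. Hence the monitor halts the system exactly when $\alpha$ has been emitted. The nominal branches produce neither damage nor exposure, even under attack. In the test, the attacker can block only moves, so ALARM leads to exposure and DAMAGE leads to damage. No other instruction causes either. ∎

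We will specify a supervisor by a complete automaton over $\Sigma_o$ with an output at each state. A state with output $i$ issues $\gamma_i$. For admissible $S$, define
$$\rho(S)=\min\{t\ge1: f_S(a_0a_1a_0^t)=1\}.$$
The states reached for $t=1,\dots,\rho(S)$ are distinct, since a repetition would give a smaller $t$ with output 1. Thus $\rho(S)\le n$ when $S$ is $n$-bounded.

## 5 Bounds on the Number of Counterexamples

### 5.1 Uninformed Attackers

Fix an uninformed type and let $J=\{0,1\}$. Put $\iota=a_1$ if the attacker eavesdrops, and $\iota=\epsilon$ otherwise. Define *active* strings $v_j$ and *idle* strings $\bar v_j$ by
$$v_0=a_0,\quad \bar v_0=\iota,\qquad v_j=a_0a_j,\quad \bar v_j=\iota a_j\quad(1\le j<k).$$
Our only use of the type is the following property.

> (V) Emitting $v_j$ and emitting $\bar v_j$ give the attacker the same view, provided that all commands issued in response are $\gamma_0$.

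Without eavesdropping, (V) holds because $a_0$ is hidden. With eavesdropping, both $a_0$ and $a_1$ are hidden, and each is followed by one command.

**Scripts and probes.** There are four *ruler slots*, numbered 1 to 4, and one *data slot*, numbered 5. Put $\pi_i=v_1$ for $i\le4$ and $\pi_5=\bar v_1$. Each move other than $e$ consists of a *kind* in $[0,k-1]$ and, for each slot, a Boolean *flag* and a *bit*.

A *script* is a nonempty string $w=b_1\cdots b_T$ of such moves. Step $t$ lasts from time $t-1$ to time $t$, and $j_t$ denotes the kind of $b_t$.

If $b_{s+1}$ flags slot $i$, then a *probe* $(i,s)$ starts at time $s$. This probe is *live* at step $t\in[s+1,T]$ if slot $i$ has no flag in steps $s+2,\dots,t$ and has bit 0 in steps $s+1,\dots,t-1$. Put
$$u(i,s,t)=\pi_i\,\bar v_{j_1}\cdots\bar v_{j_s}\,v_{j_{s+1}}\cdots v_{j_t}.$$
These strings lie in $L_0$, including when $s=t$. Indeed, $a_0a_0$ can occur only in the final active part, where no two letters other than $a_0$ are adjacent.

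The script is *truthful* for $S$ if, whenever a probe $(i,s)$ is live at step $t$, the bit of slot $i$ in $b_t$ equals $f_S(u(i,s,t))$.

**The test for a language of scripts.** Let $K$ be a set of scripts accepted by a nondeterministic finite automaton. The test chooses a slot $i$, emits $\pi_i$, and starts in idle mode. It then repeats the following.

1. Wait for a move $b\ne e$, say of kind $j$. Choose a transition on $b$ in the automaton for $K$, and stop if there is none.
2. If $b$ flags slot $i$ and the mode is already active, stop. If $b$ flags slot $i$ and the mode is idle, choose whether to become active.
3. In idle mode, emit $\bar v_j$. If the automaton for $K$ is in an accepting state, choose between DAMAGE and continuing.
4. In active mode, emit $v_j$ and read the output. If it differs from the bit of slot $i$ in $b$, execute ALARM. If both are 1, stop.

The size of this test is linear in the number of states and transitions of the automaton for $K$.

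Call an admissible $S$ *quiet* if it satisfies two conditions. First, $f_S$ is 0 on every string $\pi_i\bar v_{j_1}\cdots\bar v_{j_s}$. Second, $f_S(u)=1$ implies $f_S(u')=1$ for every extension $u'\in L_0$ of $u$.

**Lemma 2.**

1. *If $w\in K$ is truthful for an admissible $S$, then an attacker with $|w|+2$ states defeats $S$.*
2. *If one attacker defeats two quiet supervisors $S$ and $S'$, possibly equal, then some $w\in K$ is truthful for both.*

*Proof.* (1) Let the attacker enable the moves of $ew$ one after another, and no other moves. A run that becomes active checks the live steps of one probe, so it never reaches ALARM. An idle run along an accepting path for $w$ reaches DAMAGE. Lemma 1 applies.

(2) The attacker permits an idle run against $S$ that reaches DAMAGE. Let $w=b_1\cdots b_T\in K$ be its script. By quietness, all commands in this run are $\gamma_0$.

Suppose that $w$ is not truthful for some $S''\in\{S,S'\}$. Take a probe $(i,s)$ with a wrong bit, and let $t$ be its first wrong step. Against $S''$, consider the test run with moves $e,b_1,\dots,b_t$ that chooses slot $i$ and becomes active in step $s+1$. Let it follow the same path in the automaton for $K$ as the idle run.

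In steps $s+1,\dots,t-1$, the bits of slot $i$ are 0 and correct. Hence the run does not stop, and the output at time $t-1$ is 0. (If $t=s+1$, this follows from the first quietness condition.) By the second condition, all earlier outputs are 0 too.

By (V), the attacker therefore has the same view before each of $e,b_1,\dots,b_t$ as in the idle run. So it permits the new run, which reaches ALARM in step $t$. This contradicts the assumption that it defeats $S''$. ∎

We now define $K=K_{\rm main}\cup K_{\rm chal}$. For an admissible $S$ and an infinite sequence of kinds, the *ruler length at time $s$* is
$$\lambda(s)=\min\{t\ge1:f_S(u(1,s,s+t))=1\},$$
which may be infinite. Replacing slot 1 by another ruler slot gives the same value.

**Challenges.** A script belongs to $K_{\rm chal}$ if there are $s<t$ such that:

- its only probes are $(1,s)$ and $(2,s+1)$, and its length is $t+1$;
- $t$ is the first step after time $s$ in which slot 1 has bit 1;
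- $t+1$ is not the first step after time $s+1$ in which slot 2 has bit 1.

These conditions compare only adjacent steps, so $K_{\rm chal}$ is regular. A truthful challenge shows that $\lambda(s)=t-s\ne\lambda(s+1)$, for any continuation of its kinds. Conversely, suppose that along some sequence of kinds $\lambda(s)$ is finite and differs from $\lambda(s+1)$. Filling in the true bits then gives a truthful challenge of length $s+\lambda(s)+1$.

**Timers.** We build timers in three ways.

- A ruler slot is a timer. It is started at time $s$ by a flag in step $s+1$. It *rings* at the first time $t>s$ such that its bit in step $t$ is 1.
- If $\tau$ is a timer, then $\tau^+$ runs $\tau$ and rings one step after $\tau$ does.
- If $\tau$ and $\tau'$ use disjoint slots, then $\langle\tau,\tau'\rangle$ starts both. It restarts either one whenever that one rings alone, and it rings when both ring together.

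If $\tau$ always lasts $D$ steps and $\tau'$ always lasts $D+1$ steps, then $\langle\tau,\tau'\rangle$ lasts $D(D+1)$ steps. Naming the ruler slots by their numbers, put
$$\mathsf{Row}=\langle1,2^+\rangle,\qquad \mathsf{Jump}=\langle3,4^+\rangle^+.$$

**Main scripts.** A script in $K_{\rm main}$ consists of consecutive phases $j=1,\dots,k-1$, subject to the following rules.

- Each phase is one complete run of $\langle\mathsf{Row},\mathsf{Jump}\rangle$. Ruler slots are flagged exactly when this timer starts them.
- The data slot is flagged exactly when $\mathsf{Row}$ is started.
- In phase $j$, a step has kind $j$ if $\mathsf{Jump}$ has just rung alone. All other steps have kind 0.

A finite control determines the next flags and kind from the earlier ruler bits. So $K_{\rm main}$ is regular, and it depends only on $k$. No ruler slot is restarted before it has rung.

Suppose that every ruler slot rings exactly $\rho$ steps after each start, and put $N=\rho(\rho+1)$. Then $\mathsf{Row}$ lasts $N$ steps and $\mathsf{Jump}$ lasts $N+1$ steps. The script has length
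$$T_\rho=(k-1)N(N+1).$$
Its flags and kinds are determined by $\rho$, and we call them the *$\rho$-schedule*.

Each phase consists of rows $0,\dots,N$ of $N$ steps each, and a data probe starts with each row. Within a phase, $\mathsf{Jump}$ rings alone at the times $i(N+1)=iN+i$ for $i\in[1,N-1]$. This gives:

> (R) In phase $j$, for each $p\in[2,N]$, the $p$th step of row $p-1$ has kind $j$. All other steps of the phase have kind 0.

**Lemma 3.** *Let $S$ be admissible and $\rho=\rho(S)$. Then $S$ has a truthful main script with the $\rho$-schedule, or a truthful challenge of length at most $T_\rho+\rho$.*

*Proof.* Compute $\lambda$ along the kinds of the $\rho$-schedule, followed by zeros. By (R), the first $N\ge\rho$ kinds are 0, so $\lambda(0)=\rho$.

Suppose first that $\lambda(s)=\rho$ for all $s<T_\rho$. Fill the $\rho$-schedule with the true bits of all live probes, and with zeros elsewhere. Every ruler slot then rings after exactly $\rho$ steps, so the result is a truthful main script.

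Otherwise, let $s\in[1,T_\rho-1]$ be least with $\lambda(s)\ne\rho$. Then $\lambda(s-1)=\rho$, and there is a truthful challenge of length $s+\rho$. ∎

**Hard supervisors.** Fix $\rho\ge1$ and $N=\rho(\rho+1)$. Let $g=(g_1,\dots,g_{k-1})$, where each $g_j:[2,N]\to[2,N]$ satisfies $g_j(p)\ge p$. There are $((N-1)!)^{k-1}$ such tuples.

The supervisor $S_g$ has states $x_0$, $r_0,\dots,r_{\rho-1}$, $y_0,\dots,y_{N-1}$, and a sink $\top=r_\rho=y_N$. This makes $(\rho+1)^2+1$ states. The output is 1 at $\top$ and 0 elsewhere. For $j\ge1$, the transitions are
$$x_0\xrightarrow{a_0}r_0,\qquad x_0\xrightarrow{a_j}y_0,\qquad r_i\xrightarrow{a_0}r_{i+1}\quad(0\le i<\rho),$$
$$y_p\xrightarrow{a_0}y_{p+1}\quad(0\le p<N),\qquad y_p\xrightarrow{a_j}y_{g_j(p)}\quad(2\le p\le N).$$
All remaining transitions on letters are self-loops. Using one letter to order the states, while the others carry information, is a familiar device in counting automata [11].

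**Lemma 4.** *Each $S_g$ is admissible and quiet. Every script in $K$ that is truthful for $S_g$ is a main script with the $\rho$-schedule. For fixed $\rho$, such a script determines $g$.*

*Proof.* Admissibility follows from Lemma 1. The prefix $\pi_i$ leads to $r_0$ for a ruler slot, and to $y_0$ for the data slot. Idle strings contain no $a_0$, so they fix both states. As $\top$ is a sink, $S_g$ is quiet.

Each active string takes $r_i$ to $r_{i+1}$ for $i<\rho$. Hence $\lambda(s)=\rho$ for every $s$ and every sequence of kinds. No challenge is truthful, and a truthful main script has the $\rho$-schedule.

Consider the data probe of row $p-1$ in phase $j$, where $p\in[2,N]$. By (R), its string leads to $y_{p-1}$ after $p-1$ steps and to $y_{g_j(p)}$ after $p$ steps. It then advances one state per step. So it first reaches $\top$ in step
$$p+N-g_j(p)\le N$$
of the row. By truthfulness, this is the position of the first data bit 1 in that row. This position determines $g_j(p)$. ∎

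**Theorem 1.** *For every uninformed type with $k\ge2$, there is a fixed instance with the following properties.*

1. *Every admissible $n$-bounded supervisor is defeated by an attacker with $O(n^4)$ states.*
2. *There are $n^{(k-1)n}2^{-O(n)}$ admissible $n$-bounded supervisors, no two of which are defeated by the same attacker.*

*Consequently $\kappa(n)=n^{(k-1)n}2^{\pm O(n)}$. The same holds for $\mathrm{rd}(n)$, for every oracle and every run.*

*Proof.* Use the test for $K$. Part 1 follows from Lemmas 2(1) and 3, since $\rho(S)\le n$ and $T_\rho=O(\rho^4)$.

For part 2, let $n\ge5$ and $\rho=\lfloor\sqrt{n-1}\rfloor-1$. The supervisors $S_g$ are then $n$-bounded. By Lemmas 2(2) and 4, no attacker defeats two of them. Since $N=n-O(\sqrt n)$, Stirling's formula gives
$$\log_2\big((N-1)!\big)^{k-1}=(k-1)\,n\log_2n-O(n).$$
The final statements follow from Proposition 1. ∎

The obstruction also applies to the QBF approach. Call a formula $\exists\mathbf x\forall\mathbf y\exists\mathbf z\,\psi$, with $\psi$ in conjunctive normal form, an *attacker encoding at bound $n$* if it has two properties:

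- Each assignment of $\mathbf y$ describes at most one attacker.
- For each admissible $n$-bounded $S$, there is an assignment of $\mathbf x$ under which $\exists\mathbf z\,\psi$ fails only if $\mathbf y$ describes an attacker that defeats $S$.

The formula of [1, Theorem 3], for $n$-bounded supervisors and $m$-bounded attackers, takes this form once its auxiliary and Tseitin variables are quantified innermost. On a fixed instance, its size is polynomial in $n$ and $m$.

**Corollary 1.** *On the instance of Theorem 1, every false attacker encoding at bound $n$ requires refutations of size $n^{(k-1)n}2^{-O(n)}$, both in QU-Resolution and in cutting planes with universal reduction. For a suitable constant $C$, this applies to the formula of [1] with $m=Cn^4$, which is false and has size polynomial in $n$.*

*Proof.* The responses of a winning universal strategy must include, for each admissible $n$-bounded supervisor, an attacker that defeats it. So the cost is at least $\kappa(n)$, and Fact 1 applies. The formula with $m=Cn^4$ is false by Theorem 1(1). ∎

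The instance of Theorem 1 has no solution. A small change gives solvable instances on which the loop is just as slow.

**Corollary 2.** *Fix an uninformed type with $k\ge2$. For each $n\ge5$ there is an instance, over a fixed alphabet and with $O(\log^2n)$ plant states, that has a resilient admissible supervisor. Every run of the loop on it terminates, but needs at least $n^{(k-1)n}2^{-O(n)}$ rounds. The constants depend only on $k$.*

*Proof.* Let $M=\max(7,\lfloor\log_2n\rfloor+1)$ and $D=\mathrm{lcm}(1,\dots,M)$. Nair [14] showed that $D\ge2^M$ for $M\ge7$, so $D>n$.

Keep all challenges. Keep only those main scripts in which the first ring of slot 1 occurs at a time not divisible by $D$. An automaton of size $O(M^2)$ accepts the resulting language: it guesses a modulus in $[2,M]$ that does not divide this time.

For $n$-bounded admissible $S$ we have $\rho(S)<D$, so the script constructed in Lemma 3 is retained. The proof of Theorem 1 therefore gives the same lower bound on $\mathrm{rd}(n)$.

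By Lemma 4, a supervisor $S_g$ with $\rho=D$ has no truthful script in the new language. By Lemma 2(2) it is resilient. The bound $\nu$ never exceeds its size, so the loop terminates by Proposition 1. ∎

### 5.2 Informed Attackers

For the upper bound we consider arbitrary instances, including those with sensor attacks. We cut an attacker down to what it needs for one damaging string. Single damaging strings also underlie the decision procedures of [2, 3].

**Path attackers.** A *path attacker of length $\ell$* is given by a sequence
$$(E_0,o_1,E_1,\dots,o_\ell,E_\ell),$$
where $E_i\subseteq E$, $o_i\in\Omega$, and $o_{i+1}\notin E-E_i$. Its states are $0,\dots,\ell$ and *off*, and it starts in 0.

In state $i$, the events of $E-E_i$ are undefined. If $i<\ell$, the event $o_{i+1}$ leads to $i+1$. All other defined events of $\Omega$ lead to *off*, and the remaining defined events are self-loops. In state *off*, all of $E$ is undefined and every other event is a self-loop.

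A *path attack on $S$* is a path attacker that is covert against $S$ and can reach damage while in state $\ell$. The *shortest-path oracle* returns a path attack of least length.

**Lemma 5.** *On an instance of informed type, every vulnerable $n$-bounded supervisor has a path attack of length less than $2^{(k+3)|U|}\,n$.*

*Proof.* We first show that a path attack exists. Let $A$ defeat $S$, and let $o_1\cdots o_\ell$ be the view of a damaging string of $P_S\|A$. Let $E_i$ consist of the events of $E$ that $A$ defines after the view $o_1\cdots o_i$. The resulting path attacker allows this damaging string. It allows an event of $E$ only at a view where $A$ does, so its language is contained in $L(A)$. Hence it is covert.

Now take a shortest path attack. Let $Z_i$ be the set of states in which $P_S$ can be at the moment the attacker enters state $i$. Thus $Z_0$ contains just the initial state. Say that a string is in *stage $i$* if $i$ is the last numbered state that the attacker has entered.

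For $i<\ell$, the triple $(Z_i,E_i,o_{i+1})$ determines both $Z_{i+1}$ and the set of states of $P_S$ reached in stage $i$. The pair $(Z_\ell,E_\ell)$ determines the states reached in stage $\ell$, and also whether damage is reachable in state $\ell$.

Suppose that $Z_i=Z_j$ with $i<j$. Deleting $E_i,o_{i+1},\dots,E_{j-1},o_j$ from the sequence removes stages $i,\dots,j-1$ and leaves the data of all other stages unchanged. The result is a shorter path attack, a contradiction. So $Z_0,\dots,Z_\ell$ are distinct.

It remains to count these sets. We claim that for each $i$ there is an $x\in X$ such that $Z_i\subseteq W(x)\times U$, where
$$W(x)=\{x,x_{com},x_{detect}\}\cup\{\zeta(x,\sigma)_{com}:\sigma\in\Sigma_o\cap\Gamma(x)\}.$$
All strings defining $Z_i$ have the same view. The supervisor receives the events of $(\Sigma_o-\Sigma_{s,A})\cup\Sigma^\#_{s,A}$, and exactly $h$ of these lie outside $\Omega$.

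If $h=0$, the view determines the received string, and the claim follows. Suppose that $h=1$ and the attacker eavesdrops. Exactly one event is received between two consecutive commands. Either the view shows this event, or it is the unique hidden one. So the view determines the state $x$ that issued the last command, and at most one event has been received since. If no command has been issued, take $x=x_0$. This proves the claim.

As $|W(x)|\le k+3$, we obtain $\ell+1\le n\,2^{(k+3)|U|}$. ∎

For the lower bound we use a combination lock in the style of Moore [13].

**Theorem 2.** *On every fixed instance of informed type, $\kappa(n)\le2^{O(n)}$, and every run with the shortest-path oracle has $\mathrm{rd}(n)\le2^{O(n)}$. Conversely, every informed type with $k\ge2$ has an instance on which all admissible supervisors are vulnerable and $\kappa(n)\ge2^{n-3}$ for $n\ge3$.*

*Proof.* The sets $U$, $E$ and $\Omega$ do not depend on $n$. So there are $2^{O(n)}$ path attackers within the length bound of Lemma 5, and together they defeat all vulnerable $n$-bounded supervisors. Each round with $\nu\le n$ adds one of them. The added attacker is new, because no member of $\mathcal G$ defeats the current candidate. This proves both upper bounds.

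For the converse, take $J=\{0,1,2\}$ and $B=\{e,b_0,b_1,b_2\}$. The test emits $a_0a_1$ and then repeats the following: wait for a move $b_i$, emit $a_0$, and read the output. If the output differs from $i$, it executes ALARM. If both are 1, it executes DAMAGE.

The *password* of an admissible $S$ is the sequence of outputs $f_S(a_0a_1a_0^t)$ for $t=1,\dots,\rho(S)$. The attacker that plays $e$ and then this password defeats $S$.

Each $w\in\{0,2\}^{n-3}1$ is the password of an admissible supervisor $S_w$ with states $x_0,\dots,x_{n-1}$. The letter $a_0$ advances along this chain and fixes its last state, and all other letters are self-loops. The outputs along the chain are $0,0$, followed by $w$.

Suppose that $A$ defeats $S_w$. Then it permits the run that spells $w$. Let $w'$ be another such password, first differing from $w$ at position $t$. Up to and including the $t$th guess, this run is also a run against $S_{w'}$, with the same commands. There it continues to ALARM. So $A$ does not defeat $S_{w'}$. ∎

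**Remark 1.** On a fixed informed instance, the shortest-path oracle runs in time polynomial in $n$. It performs a breadth-first search over the $O(n)$ sets counted in Lemma 5, using only stages that contain no exposure. The constant in Lemma 5 can be doubly exponential in the size of the plant, so Theorem 2 is a statement about growth in $n$.

## 6 Maximally Permissive Counterexamples

Against risky attackers, a more permissive counterexample defeats at least as many supervisors. Against covert attackers, each additional behavior may expose the attacker under some other supervisor. We show that this can reduce the loop to enumeration.

Fix any type and let $J=\{0,1\}$. The moves are $e$, a *strike* $b_*$, and *bets* $b_{j,i}$ for $j\in[0,k-1]$ and $i\in J$. Put $L_1=L_0\cap a_0\Sigma_o^*$. The test repeatedly waits for a move. If $u$ is the string emitted so far, it behaves as follows.

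- It offers the bet $b_{j,i}$ when $ua_j\in L_1$. After this move it emits $a_j$ and reads the output. It executes ALARM if the output is not $i$, and continues otherwise.
- It offers the strike when $u\ne\epsilon$. After this move it executes DAMAGE.

The bet $b_{j,i}$ at $u$ is *true* for $S$ if $f_S(ua_j)=i$, and *false* otherwise.

**Lemma 6.** *Let $S$ and $S'$ be admissible. A maximally permissive attacker against $S$ exists. If such an attacker defeats $S'$, then $f_S$ and $f_{S'}$ agree on $L_1$.*

*Proof.* Define an attacker $A^*$ that disables nothing until it sees $e$. From then on, it tracks the state of $S$ through its own bets and disables exactly the false ones. This does not restrict the nominal branches, where any move ends the run.

Thus $L(P_S\|A^*)$ consists of all strings of $P_S$ except the test runs that contain a false bet. The attacker $A^*$ defeats $S$, and no covert attacker permits a false bet. Hence $A^*$ is maximally permissive, and every maximally permissive $A$ satisfies $L(P_S\|A)=L(P_S\|A^*)$.

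Suppose that $f_S$ and $f_{S'}$ differ on $L_1$, and let $ua_j\in L_1$ be a shortest string on which they do. They agree on all prefixes of $u$, including $\epsilon$ by Lemma 1. So the run that makes true bets along $u$ is the same string, commands included, under both supervisors. After it, $A$ permits the bet $b_{j,f_S(ua_j)}$. Against $S'$ this bet leads to ALARM. ∎

**Theorem 3.** *For every type with $k\ge2$, there is a fixed instance with the following properties.*

1. *Two attackers with four states each together defeat all admissible supervisors. With the shortest-path oracle, $\mathrm{rd}(n)$ is bounded independently of $n$.*
2. *If the oracle returns maximally permissive attackers, then for $n\ge3$, every initial attacker $A_0$ and every choice of candidates,*
$$\mathrm{rd}(n)\ge(n-2)^{(k-1)(n-1)}.$$

*Proof.* (1) The attacker that plays $e\,b_{0,i}\,b_*$ defeats every admissible $S$ with $f_S(a_0)=i$. The view of its damaging run has length at most six. By the first paragraph of the proof of Lemma 5, which holds for every type, $S$ has a path attack of at most that length. There are only finitely many such path attackers, and none is returned twice.

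(2) Choose $\beta\in\{0,1\}$ and arbitrary maps $g_j:[1,n-1]\to[2,n-1]$ for $j\in[1,k-1]$. Define a supervisor on $x_0,\dots,x_{n-1}$ as follows.

- The letter $a_0$ advances along the chain and fixes $x_{n-1}$.
- For $j\ge1$, the letter $a_j$ fixes $x_0$ and takes $x_p$ to $x_{g_j(p)}$ for $p\ge1$.
- The output is $\beta$ at $x_1$, is 1 at $x_{n-1}$, and is 0 elsewhere.

This supervisor is admissible by Lemma 1. For $p\in[1,n-1]$ and $j\ge1$, the strings $a_0^pa_ja_0^t$ lie in $L_1$. The least $t\ge0$ for which such a string has output 1 is $n-1-g_j(p)$. So for each $\beta$ we obtain $(n-2)^{(k-1)(n-1)}$ supervisors that differ pairwise on $L_1$.

Before the first bet, the attacker's view is the same under all admissible supervisors. If $A_0$ defeats an admissible supervisor with $f_S(a_0)=i$, then it permits $e\,b_{0,i}$. It is therefore exposed by every admissible supervisor with $f_S(a_0)=1-i$. Hence, for at least one value of $\beta$, the attacker $A_0$ defeats no member of the family.

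By part 1, the loop does not return. It passes $\nu=n$ only after all members of this family are defeated. By Lemma 6, each round defeats at most one of them. ∎

**Remark 2.** Every test run permitted by $A^*$ can be continued to damage, so removing useless attack behavior does not help here. On informed instances there is a simple remedy: add a shortest path attack in each round, alongside the maximally permissive attacker. The proof of Theorem 2 then still gives $2^{O(n)}$ rounds.

## 7 Conclusions

For fixed instances with $k\ge2$ observable events, the worst-case number of covert counterexamples depends on whether the attacker can reconstruct what the supervisor receives. If it cannot, no oracle improves on enumeration by more than a factor $2^{O(n)}$ in the worst case. Neither do QU-Resolution or cutting planes refutations of the QBF encoding. If it can, the worst case is $2^{\Theta(n)}$, which shortest path attacks attain and maximally permissive attackers do not.

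These are bounds on counterexamples and proofs, and they do not bound the running time of arbitrary algorithms. Our lower-bound instances use controllable events that the supervisor does not observe, as the model of [1] allows. We leave open whether the same bounds hold when $\Sigma_c\subseteq\Sigma_o$.
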